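# Optimal Per-Step Bounds for the Semidiscrete Decomposition: Singular Values, Weights, and Tensors

Claude

*Autonomous unpublished manuscript*

We determine how much progress can be guaranteed in one step of the greedy algorithm for the semidiscrete decomposition (SDD). Let the residual be $m\times n$, $m\le n$, with singular values $\sigma_1\ge\dots\ge\sigma_m$. A deterministic initialization, computed from its SVD, lowers the squared Frobenius norm by at least
$$\frac1{12}\,\max_r\ \frac{\sigma_r^2}{\ln(em/r)\,\ln(en/r)} .$$
This is optimal up to an absolute constant for every list of singular values. If the approximation is also rescaled after each step, $O(r\ln(em/r)\ln(en/r)/\varepsilon)$ terms bring the squared error within $\varepsilon\|A\|_F^2$ of that of the rank-$r$ truncated SVD of $A$. For the weighted SDD with nonzero weights in $[1,\kappa]$, the largest fraction of the squared residual that one step can always remove is of order $1/(m\min\{\kappa\ln(en/m),\ln(e\kappa n),n\})$. For tensors of order $q$, we find this fraction to within a factor $O(q)$. The optimality statements concern single steps, not entire runs.

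Key Words and Phrases: Semidiscrete Decomposition, Singular Values, Greedy Algorithms, Weighted Approximation, Discrepancy

## 1. INTRODUCTION

The semidiscrete decomposition of O'Leary and Peleg [1983] builds an approximation from terms $dxy^T$, where $d>0$ and the entries of $x$ and $y$ lie in $\mathcal S=\{-1,0,1\}$. Kolda and O'Leary [2000], following Kolda [1997], proved that the greedy algorithm converges linearly. With their MAX or THR initialization, each step removes at least the fraction $1/(mn)$ of the squared residual. With their SVD initialization, it removes an amount at least $\sigma_1^2/(mn)^2$. They also gave weighted and tensor versions.

The format has since been used to compress neural networks. Reddy [2026] again proves the fraction $1/(mn)$. Chen et al. [2023] obtain a fraction of order $1/\min\{m,n\}$, provided that the leading singular vectors are close in angle to $\mathcal S$-vectors.

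Stronger unconditional bounds follow from work on discrepancy. An inequality of Nikiforov [2009], which extends Bollobás and Nikiforov [2004], shows that the best step removes $\Omega(\sigma_1^2/(\log m\log n))$. Bilu and Linial [2006] and Lev [2015] give versions that depend on absolute row and column sums in place of the dimensions. For the later singular values, the main theorem of Janzer et al. [2026], applied to $\left(\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right)$ with interlacing, gives $r^2\sigma_r^2/(4mn)$.

Our main result (Theorems 1 and 3) identifies the best bound that depends only on the dimensions and singular values. Up to constants it contains both Nikiforov's bound and the last one, and it can be much larger than either. For an $n\times n$ residual with $\lfloor n/\ln n\rfloor$ singular values equal to one and the rest zero, those bounds have order $(\ln n)^{-2}$, whereas ours has order $(\ln\ln n)^{-2}$.

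The regular SDD is treated in §2. In §3 we find the optimal per-step rate of the weighted SDD for every shape and every range of weights. Tensors are treated in §4, and the cost of the initializations in §5.

## 2. THE SDD

Throughout, matrices are real and $m\times n$ with $m\le n$, and arithmetic, including the SVD, is exact. We write
$$\lambda(t)=1+\ln t,\qquad L_r=\lambda(m/r)\,\lambda(n/r)\quad(1\le r\le m).$$

The SDD algorithm starts with $A_0=0$. At step $k$ it picks nonzero $x\in\mathcal S^m$ and $y\in\mathcal S^n$ and adds to $A_{k-1}$ the multiple of $xy^T$ that best fits $R_k=A-A_{k-1}$. Then
$$\|R_{k+1}\|_F^2=\|R_k\|_F^2-\beta(R_k;x,y),\qquad \beta(R;x,y)\equiv\frac{(x^TRy)^2}{\|x\|_2^2\|y\|_2^2}. \tag{1}$$
We call $\beta$ the *gain*. The pair is found by alternately maximizing the gain over $x$ and over $y$. This inner iteration never lowers the gain, so it suffices to supply a good starting pair. The same is true for the weighted and tensor algorithms.

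### 2.1 Computing a Starting Pair

Put $h_j=\sqrt j-\sqrt{j-1}$ and $h^{(N)}=(h_1,\dots,h_N)^T$. This sequence also appears in the angle bound of Chen et al. [2023]. It is decreasing and its first $s$ terms sum to $\sqrt s$, so
$$|x^Th^{(N)}|\le\|x\|_2\qquad\text{for all }x\in\mathcal S^N. \tag{2}$$
Since $1/(2\sqrt j)\le h_j\le1/\sqrt j$, we have $\|h^{(N)}\|_2^2\ge1+\frac14\ln\frac{N+1}2\ge\frac14\lambda(N+1)$. Hence
$$\|h^{(\lfloor t\rfloor)}\|_2^2\ge\tfrac14\lambda(t)\qquad\text{for real }t\ge1. \tag{3}$$

For $z\in\mathbb R^N$, let $z_1^*\ge\dots\ge z_N^*$ be the magnitudes of its entries, and set $z^*_{N+1}=0$ and $\|z\|_h=\sum_jh_jz_j^*$. Let $t_j(z)\in\mathcal S^N$ carry the signs of the $j$ largest entries in magnitude and be zero elsewhere, with $\operatorname{sign}(0)=1$. Part (a) below is the standard threshold rounding argument.

**LEMMA 1.** *(a) For nonzero $u\in\mathbb R^m$ and $v\in\mathbb R^n$,*
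$$\max_{i,j}\ \beta(R;t_i(u),t_j(v))\ge\frac{(u^TRv)^2}{\|u\|_h^2\|v\|_h^2}.$$
*(b) For $z\in\mathbb R^N$ and every integer $1\le r\le N$,*
$$\|z\|_h\le\tfrac12\,3^{3/4}r^{1/4}\|z\|_4+\tfrac12\sqrt{\ln(N/r)}\,\|z\|_2 .$$

PROOF. We have $z=\sum_ja_j\,t_j(z)/\sqrt j$ with $a_j=\sqrt j\,(z_j^*-z_{j+1}^*)\ge0$. Summation by parts gives $\sum_ja_j=\|z\|_h$. Expanding $u$ and $v$ in this way proves (a).

For (b), apply Jensen's inequality to $h_j=\int_{j-1}^j(2\sqrt t)^{-1}dt$ to obtain
$$\sum_{j\le r}h_j^{4/3}\le3\cdot2^{-4/3}r^{1/3},\qquad\sum_{r<j\le N}h_j^2\le\tfrac14\ln(N/r).$$
Now use Hölder's inequality on the first $r$ terms of $\|z\|_h$ and Cauchy–Schwarz on the rest. □

A single singular vector may have a large $h$-norm. We therefore mix $r$ of them, choosing signs that keep the 4-norm small. The signs come from the method of conditional expectations [Alon and Spencer 2016].

**LEMMA 2.** *Suppose that every row of $Z\in\mathbb R^{N\times r}$ has Euclidean norm at most one. In $O(Nr)$ operations one can find $g\in\{-1,1\}^r$ with $\|Zg\|_4^4\le3\|Z\|_F^2$.*

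PROOF. Let $\psi(a,s)=a^4+6a^2s+3s^2$. After $g_1,\dots,g_l$ have been chosen, define the potential
$$\sum_{j=1}^N\psi\Big(\sum_{i\le l}g_iz_{ji},\ \sum_{i>l}z_{ji}^2\Big).$$
It is at most $3\|Z\|_F^2$ when $l=0$, and it equals $\|Zg\|_4^4$ when $l=r$. Direct expansion gives
$$\tfrac12\big[\psi(a+c,s-c^2)+\psi(a-c,s-c^2)\big]=\psi(a,s)-2c^4 .$$
Thus one of the two choices of $g_{l+1}$ does not increase the potential. Both can be evaluated in $O(N)$ operations. □

Figure 1 gives the resulting *spectral* (SPEC) initialization.

> (1) Compute the SVD $R=\sum_{i=1}^m\sigma_iu_iv_i^T$.
>
> (2) For $r=1,\dots,m$, do
>
> (a) Apply Lemma 2 to the $(m+n)\times r$ matrix whose $i$th column is $u_i$ stacked on $v_i$, obtaining $g$.
>
> (b) Set $\hat u\leftarrow\sum_{i\le r}g_iu_i$ and $\hat v\leftarrow\sum_{i\le r}g_iv_i$.
>
> (c) Evaluate $\beta(R;t_i(\hat u),t_j(\hat v))$ for all $i$ and $j$.
>
> (3) Return the pair with the largest gain found.

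Fig. 1. SPEC initialization.

### 2.2 Convergence of the SDD

**THEOREM 1.** *Let $R$ have singular values $\sigma_1\ge\dots\ge\sigma_m$. The pair returned by SPEC satisfies, for every $r=1,\dots,m$,*
$$\beta(R;x,y)\ \ge\ \frac{(\sigma_1+\dots+\sigma_r)^2}{12\,r^2L_r}\ \ge\ \frac{\sigma_r^2}{12L_r}.$$

PROOF. Fix $r$. By orthonormality,
$$\hat u^TR\hat v=\sigma_1+\dots+\sigma_r,\qquad\|\hat u\|_2=\|\hat v\|_2=\sqrt r .$$
The matrix in Step (2a) has rows of norm at most one and squared Frobenius norm $2r$. Lemma 2 therefore gives $\|\hat u\|_4^4+\|\hat v\|_4^4\le6r$. By Lemma 1(b) and Cauchy–Schwarz,
$$\|\hat u\|_h^2\le\frac r4\Big(162^{1/4}+\sqrt{\ln(m/r)}\Big)^2\le\frac{\sqrt{162}+1}{4}\,r\lambda(m/r)\le3.44\,r\lambda(m/r). \tag{4}$$
The same holds for $\hat v$ with $n$ in place of $m$. Since $3.44^2<12$, Lemma 1(a) finishes the proof. □

Splitting $x$ and $y$ into positive and negative parts gives a converse to the expander mixing lemma for every singular value:
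$$\sigma_r\le7\sqrt{L_r}\ \max_{I,J\ne\emptyset}\frac{\big|\sum_{i\in I,\,j\in J}r_{ij}\big|}{\sqrt{|I||J|}} .$$
The case $r=1$ is the inequality of Nikiforov [2009] for real matrices.

To pass from one step to many, we need to sum the factors $L_r$. Put $a=\lambda(m/s)$ and $b=\lambda(n/s)$, both at least one. By monotonicity of the integrand,
$$\sum_{r\le s}L_r\le s\int_0^1(a-\ln t)(b-\ln t)\,dt=s(ab+a+b+2)\le5sL_s. \tag{5}$$
Summing $\sigma_r^2\le12\beta L_r$ over $r\le s$ shows that SPEC achieves
$$\beta\ge\frac{\sigma_1^2+\dots+\sigma_s^2}{60\,sL_s}\quad(1\le s\le m),\qquad\text{and in particular}\qquad\beta\ge\frac{\|R\|_F^2}{60\,m\lambda(n/m)}. \tag{6}$$

Let $B_r$ be the rank-$r$ truncated SVD of $A$, and let $\tau_r=\|A-B_r\|_F$.

**COROLLARY 1.** *For every $r\le m$, the SDD algorithm with SPEC initialization satisfies*
$$\|A-A_k\|_F^2-\tau_r^2\le\|B_r\|_F^2\prod_{j=1}^k\Big(1-\frac1{60\,s_jL_{s_j}}\Big),\qquad s_j=\min\{m,r+j-1\}.$$
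*Taking $r=m$ gives linear convergence with factor $1-1/(60\,m\lambda(n/m))$.*

PROOF. The matrix $B_r-A_{j-1}$ has rank at most $s_j$ and lies at distance $\tau_r$ from $R_j$. By the Eckart–Young theorem, the $s_j$ largest squared singular values of $R_j$ sum to at least $\|R_j\|_F^2-\tau_r^2$. Apply (1) and (6), and note that $\|R_1\|_F^2-\tau_r^2=\|B_r\|_F^2$. □

A small change to the algorithm gives a rate in which the dimensions enter only through logarithms. After each step, multiply $A_k$ by $\langle A,A_k\rangle/\|A_k\|_F^2$, where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. This factor is positive because $\|A-A_k\|_F<\|A\|_F$, so the result is still a $k$-term SDD. Rescaling cannot increase the error, so Corollary 1 remains valid.

The rescaling is due to Petrova [2016], and the recursion below follows her analysis and that of Barron et al. [2008]. The new input is Theorem 1, which replaces their assumption of an optimal or nearly optimal step.

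**THEOREM 2.** *With SPEC initialization and rescaling, for all $k\ge1$ and all $r\le m$ simultaneously,*
$$\|A-A_k\|_F^2\ \le\ \tau_r^2+\frac{48}k\Big(\sum_{i\le r}\sigma_i(A)\sqrt{L_i}\Big)^2\ \le\ \tau_r^2+\frac{240\,rL_r}{k}\|A\|_F^2 .$$

PROOF. Assume $A\ne0$. Let $M=\sum_{i\le r}\sigma_i(A)\sqrt{L_i}$, let $e_j=\|R_j\|_F^2-\tau_r^2$, and let $\beta_j$ be the gain at step $j$. Rescaling makes $R_j$ orthogonal to $A_{j-1}$. Thus
$$\|R_j\|_F^2=\langle R_j,B_r\rangle+\langle R_j,A-B_r\rangle\le\langle R_j,B_r\rangle+\tfrac12\big(\|R_j\|_F^2+\tau_r^2\big).$$
Von Neumann's trace inequality and Theorem 1 now give
$$\tfrac12e_j\le\langle R_j,B_r\rangle\le\sum_{i\le r}\sigma_i(A)\sigma_i(R_j)\le M\sqrt{12\beta_j}.$$

If $e_{k+1}\le0$, the first bound is immediate. Otherwise $e_1,\dots,e_{k+1}$ are all positive, and $e_{j+1}\le e_j-e_j^2/(48M^2)$ for $j\le k$. This implies $1/e_{j+1}\ge1/e_j+1/(48M^2)$, so $e_{k+1}\le48M^2/k$. The second bound follows from Cauchy–Schwarz and (5). □

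### 2.3 Sharpness

Nikiforov [2009] and Lev [2015] use the vector with entries $j^{-1/2}$ to show that their bounds on $\sigma_1$ are tight. To treat all singular values at once, we build a basis from such vectors of varying lengths.

**LEMMA 3.** *For every $N$ there is an orthonormal basis $w_1,\dots,w_N$ of $\mathbb R^N$ such that*
$$\sum_{i=1}^N\lambda(N/i)\,(x^Tw_i)^2\le11\|x\|_2^2\qquad\text{for all }x\in\mathcal S^N.$$

PROOF. For $i\le N/4$, let $N_i=\lfloor\sqrt{N/i}\rfloor$. Then $\sum_iN_i\le2\sqrt N\sqrt{N/4}=N$, so we can choose disjoint blocks of coordinates of these sizes. Let $w_i$ be $h^{(N_i)}/\|h^{(N_i)}\|_2$ on block $i$ and zero elsewhere. Complete these vectors to an orthonormal basis.

By (3), $\|h^{(N_i)}\|_2^2\ge\lambda(N/i)/8$. By (2), the terms with $i\le N/4$ therefore sum to at most $8\|x\|_2^2$. The other terms have $\lambda(N/i)<3$, so they sum to at most $3\|x\|_2^2$ by Bessel's inequality. □

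**THEOREM 3.** *For all $m\le n$ and all $\sigma_1\ge\dots\ge\sigma_m\ge0$, there is an $m\times n$ matrix $R$ with these singular values such that every pair $(x,y)$ has*
$$\beta(R;x,y)\le121\,\max_r\frac{\sigma_r^2}{L_r}.$$

PROOF. Let $\{w_i\}$ and $\{w_i'\}$ be the bases of Lemma 3 for $\mathbb R^m$ and $\mathbb R^n$. Set $R=\sum_{i\le m}\sigma_iw_iw_i'^T$ and $\gamma=\max_r\sigma_r/\sqrt{L_r}$. By Cauchy–Schwarz,
$$|x^TRy|\le\gamma\sum_{i\le m}\sqrt{\lambda(m/i)}\,|x^Tw_i|\cdot\sqrt{\lambda(n/i)}\,|y^Tw_i'|\le11\gamma\|x\|_2\|y\|_2 .\qquad\square$$

For a single $r$, the leading constant can also be identified. The first inequality in (4) shows that SPEC gains at least $(16-o(1))\sigma_r^2/L_r$ as $m/r\to\infty$. Conversely, take the direct sum of $r$ copies of $h^{(\lfloor m/r\rfloor)}(h^{(\lfloor n/r\rfloor)})^T$, normalized so that $\sigma_r=1$ and padded with zeros. By (2), (3), and Cauchy–Schwarz, all of its gains are at most $16/L_r$.

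## 3. THE WEIGHTED SDD

Let $W$ be a nonnegative matrix, scaled so that its nonzero entries lie in $[1,\kappa]$, and let $\|R\|_W^2=\sum_{i,j}w_{ij}r_{ij}^2$. A step of the weighted algorithm [Kolda and O'Leary 2000, §3] reduces $\|R\|_W^2$ by
$$\beta_W(R;x,y)=\frac{[x^T(R\circ W)y]^2}{(x\circ x)^TW(y\circ y)},$$
where $\circ$ is the elementwise product and $0/0=0$. We show that the worst case is governed by
$$\Phi=m\cdot\min\{\kappa\lambda(n/m),\ \lambda(\kappa n),\ n\}.$$

### 3.1 Convergence of the Weighted SDD

We start each step from the better of two candidates.

(1) SPEC: Apply Figure 1 to $R\circ W$.

(2) ROW: Take $x=e_i$, where row $i$ contributes most to $\|R\|_W^2$. Ignore the entries of this row that have weight zero, and take the best $y$ among the threshold vectors $t_j$ of the remaining entries.

**THEOREM 4.** *If the nonzero weights lie in $[1,\kappa]$, the better candidate satisfies*
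$$\beta_W\ge\frac{\|R\|_W^2}{m\min\{60\kappa\lambda(n/m),\ \lambda(\kappa n),\ n\}}\ge\frac{\|R\|_W^2}{60\Phi}.$$
*Consequently $\|A-A_k\|_W^2\le(1-1/(60\Phi))^k\|A\|_W^2$.*

PROOF. We have $\beta_W(R;x,y)\ge\beta(R\circ W;x,y)/\kappa$ and $\|R\circ W\|_F^2\ge\|R\|_W^2$. By (6), SPEC gains at least $\|R\|_W^2/(60\kappa m\lambda(n/m))$.

For ROW, let $a_1\ge\dots\ge a_N$ be the magnitudes of the remaining entries, with weights $w_1,\dots,w_N$. Put $a_{N+1}=0$, $\omega_0=0$, and
$$\omega_j=\sum_{l\le j}w_l,\qquad S_j=\sum_{l\le j}w_la_l,\qquad E=\sum_jw_ja_j^2\ge\frac{\|R\|_W^2}m .$$
The gain is $\gamma^2=\max_jS_j^2/\omega_j$. Summing by parts twice and using Cauchy–Schwarz, we get
$$E=\sum_j(a_j-a_{j+1})S_j\le\gamma\sum_ja_j(\sqrt{\omega_j}-\sqrt{\omega_{j-1}})\le\gamma\sqrt E\,\Big(\sum_j\frac{\sqrt{\omega_j}-\sqrt{\omega_{j-1}}}{\sqrt{\omega_j}+\sqrt{\omega_{j-1}}}\Big)^{1/2}.$$
Every term of the last sum is at most one. For $j\ge2$, the term equals $\tanh(\frac14\ln(\omega_j/\omega_{j-1}))$, which is at most $\frac14\ln(\omega_j/\omega_{j-1})$. Since $\omega_N/\omega_1\le\kappa n$, the sum is at most $\min\{n,\lambda(\kappa n)\}$. Hence $\gamma^2\ge E/\min\{n,\lambda(\kappa n)\}$. □

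### 3.2 Sharpness

Two constructions are needed. The first handles large $\kappa$, using the crossing-cell idea behind fooling sets in communication complexity.

**LEMMA 4.** *For all $m\le n$ and $\kappa\ge1$, there are $W\in[1,\kappa]^{m\times n}$ and $R\neq0$ such that all gains are at most $18$ and $\|R\|_W^2\ge\frac m4\min\{\ln\kappa,n\}$.*

PROOF. Let $\ell=\min\{n,1+\lfloor\log_4\kappa\rfloor\}$, so that $\ell\ge\frac12\min\{\ln\kappa,n\}$. Set
$$w_{ij}=4^{\min\{\max\{j-i,\,0\},\ \ell-1\}} .$$
Let $r_{ij}=w_{ij}^{-1/2}$ on the band $0\le j-i<\ell$, and let $r_{ij}=0$ elsewhere. Each band cell contributes one to $\|R\|_W^2$. Row $i$ has $\min\{\ell,n-i+1\}\ge\ell(m-i+1)/m$ band cells, so $\|R\|_W^2\ge m\ell/2$.

Let $x$ and $y$ have supports $I$ and $J$. Then $|x^T(R\circ W)y|$ is at most the sum of the values $2^{j-i}$ over the band cells of $I\times J$. Repeatedly select a remaining band cell of largest value and delete its row and column. The values within a row or column are distinct powers of two, so each round deletes at most three times the selected value. We obtain cells $(i_s,j_s)$ in distinct rows and distinct columns such that, with $c_s=j_s-i_s$,
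$$|x^T(R\circ W)y|\le3\sum_s2^{c_s}.$$

For any $s$ and $t$, the differences $j_t-i_s$ and $j_s-i_t$ add up to $c_s+c_t$. One of them is thus at least $(c_s+c_t)/2$, which is a number in $[0,\ell-1]$. Therefore $w_{i_sj_t}+w_{i_tj_s}\ge2^{c_s}2^{c_t}$. Summing over all ordered pairs $(s,t)$ gives
$$\Big(\sum_s2^{c_s}\Big)^2\le2\sum_{I\times J}w_{ij},$$
and so $\beta_W\le18$. □

The second construction handles small $\kappa$ and uses two tools. The first is *stretching*. For a matrix $B$ and an integer $Q\ge1$, replace each column by a group of $Q$ copies scaled by $h_1,\dots,h_Q$, and call the result $B^{[Q]}$. Split an $\mathcal S$-vector $y$ into the corresponding groups $y^{(j)}$. By (2),
$$B^{[Q]}y=Bz,\qquad\text{where}\quad|z_j|\le\|y^{(j)}\|_2\quad\text{and hence}\quad\|z\|_2\le\|y\|_2. \tag{7}$$

The second tool is a bound of Bandeira and van Handel [2016, Theorem 3.1]. Suppose that an $N\times N$ matrix $(b_{ij})$ has rows and columns of Euclidean norm at most $\rho$ and entries of magnitude at most $\rho_*$. Then, for independent uniform signs $\epsilon_{ij}$ and an absolute constant $C_0$,
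$$\mathbb E\,\|(\epsilon_{ij}b_{ij})\|_2\le C_0\big(\rho+\rho_*\sqrt{\ln N}\big). \tag{8}$$
Their theorem has Gaussian multipliers, and the version with signs follows by Jensen's inequality.

**LEMMA 5.** *For all $m\le n$ and $\kappa\ge1$, there are $W\in[1,\kappa]^{m\times n}$ and $R$ such that all gains are at most an absolute constant and $\|R\|_W^2\ge\frac m{80}\min\{\kappa\lambda(n/m),\lambda(n)\}$.*

PROOF. Let $Q=\lfloor2n/m\rfloor$, so that $Q\ge2$ and $n\le mQ$.

Suppose first that $m<32Q^2$. Then $n<32Q^3\le256(n/m)^3$, so $\lambda(n)\le7\lambda(n/m)$. Take all weights equal to one, and let $R$ be the $m\times m$ identity stretched by $\lfloor n/m\rfloor$ and padded with zeros. By (7) all gains are at most one, and by (3) we have $\|R\|_F^2\ge m\lambda(n/m)/4\ge m\lambda(n)/28$.

From now on, assume $m\ge32Q^2$. Let $K\ge1$ be the largest integer with $K\le\kappa$ and $32Q^{2K}\le m$.

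*Construction.* By Bertrand's postulate there is an odd prime $p$ with $Q+Q^2+\dots+Q^K<p\le4Q^K$. Then $N=p^2\le m/2$. Choose disjoint sets $\Lambda_1,\dots,\Lambda_K\subset\mathbb Z_p$ with $|\Lambda_u|=Q^u$.

Define an $N\times N$ matrix $B_0$, with rows and columns indexed by $\mathbb Z_p^2$, as follows. For each $\alpha\in\Lambda_u$, the entry in row $\xi$ and column $\xi+(\alpha,\alpha^2)$ is $\pm Q^{-u/2}$. All other entries are zero. Every row and every column then has $Q^u$ entries of magnitude $Q^{-u/2}$ for each $u$, and so has squared norm $K$.

A nonzero difference $(\alpha-\alpha',\alpha^2-\alpha'^2)$ determines $\alpha$ and $\alpha'$; this is the classical Sidon property of the parabola. Hence the supports of two distinct columns meet in at most one row.

Since $(\ln N)/Q\le(\ln16+2K\ln Q)/Q\le3K$, inequality (8) lets us choose the signs so that $\|B_0\|_2\le3C_0\sqrt K$.

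Let $B$ be the direct sum of $\lfloor m/(2N)\rfloor$ copies of $B_0$. Its order is between $m/4$ and $m/2$, so $B^{[Q]}$ has at most $n$ columns. Let $R$ be $B^{[Q]}$ padded with zeros to size $m\times n$. Put $w_{ij}=1$ where $r_{ij}\ne0$, and $w_{ij}=\kappa$ elsewhere. Note that $R\circ W=R$.

*Size of the residual.* By (3), $\|R\|_W^2\ge mK\lambda(Q)/16$. If $K=\lfloor\kappa\rfloor$, then $K\lambda(Q)\ge\frac12\kappa\lambda(n/m)$. Otherwise $m<32Q^{2K+2}$, so $n<32Q^{2K+3}$ and $\lambda(n)\le5K\lambda(Q)$. In both cases $\|R\|_W^2$ is as large as claimed.

*Single rows and columns.* Let $s>0$. Since $h_j\le j^{-1/2}$, the number of entries of magnitude at least $s^{-1/2}$ in a row of $R$ is at most
$$\sum_uQ^u\min\{Q,\lfloor s/Q^u\rfloor\}\le3s .$$
Here the indices with $Q^{u+1}\le s$ contribute at most $2s$ in total, and at most one further index contributes, by at most $s$. For a column of $B$, the count is at most $\sum_{Q^u\le s}Q^u\le2s$. In both cases the $i$th largest magnitude is at most $\sqrt{3/i}$. Consequently,
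$$\text{any $t$ entries of a row of $R$, or of a column of $B$, have magnitudes summing to at most }4\sqrt t. \tag{9}$$

*Gains.* Let $x$ have support $I$ of size $a$, and let $y$ have $b$ nonzeros. Put $\Delta=(x\circ x)^TW(y\circ y)$, so that $\Delta\ge ab$. If $a\le5$, then (9) gives $|x^TRy|\le4a\sqrt b$, and so $\beta_W\le80$.

Suppose that $a\ge6$. Call a column of $B$ *heavy* if it has more than $a/2$ nonzeros in the rows $I$. Three heavy columns would cover more than $3a/2-3\ge a$ rows of $I$, so there are at most two. Write $y=y'+y''$, where $y'$ is the part of $y$ in the groups that come from heavy columns. By (7) and (9),
$$|x^TRy'|\le8\sqrt{ab}\le8\sqrt\Delta .$$
Each column in the support of $y''$ has at least $a/2$ entries of weight $\kappa$ in the rows $I$. Thus $\Delta\ge\kappa a\|y''\|_2^2/2$. Using (7) and $K\le\kappa$,
$$|x^TRy''|\le3C_0\sqrt{Ka}\,\|y''\|_2\le5C_0\sqrt\Delta .$$
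Therefore $\beta_W\le(8+5C_0)^2$. □

**THEOREM 5.** *There is an absolute constant $C$ with the following property. For all $m\le n$ and $\kappa\ge1$, there are $W\in[1,\kappa]^{m\times n}$ and $R\ne0$ such that every pair $(x,y)$ has $\beta_W(R;x,y)\le C\|R\|_W^2/\Phi$.*

PROOF. Since $\lambda(\kappa n)=\lambda(n)+\ln\kappa$,
$$\Phi\le m\min\{\kappa\lambda(n/m),\lambda(n)\}+m\min\{\ln\kappa,n\}.$$
One of the two terms is at least $\Phi/2$. Use Lemma 5 if it is the first and Lemma 4 if it is the second. □

For square matrices, Theorems 4 and 5 give the following orders for the best guaranteed fraction.

| Range of $\kappa$ | Fraction removed in one step |
|---|---|
| $1\le\kappa\le\ln n$ | $1/(n\kappa)$ |
| $\ln n\le\kappa\le n$ | $1/(n\ln n)$ |
| $n\le\kappa\le e^n$ | $1/(n\ln\kappa)$ |
| $\kappa\ge e^n$ | $1/n^2$ |

Thus the earlier fraction $1/n^2$ has the right order only when the weights span an exponential range.

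## 4. THE TENSOR SDD

Let $R$ be an $m_1\times\dots\times m_q$ tensor with $q\ge2$ and $m_1\le\dots\le m_q$. A step of the tensor algorithm [Kolda and O'Leary 2000, §4] uses a product $x=x^{(1)}\otimes\dots\otimes x^{(q)}$ of nonzero $\mathcal S$-vectors. Its gain is $(R\cdot x)^2/\|x\|^2$, where the inner product and norm are entrywise. MAX initialization guarantees the fraction $1/(m_1\cdots m_q)$. We replace this denominator by a constant multiple of
$$\Psi=m_1\cdots m_{q-1}\,\lambda(m_q/m_{q-1}).$$

To initialize, fix the first $q-2$ indices so that the resulting $m_{q-1}\times m_q$ slice has the largest norm. Use the corresponding coordinate vectors in those modes, and apply SPEC to the slice.

**THEOREM 6.** *This initialization gains at least $\|R\|^2/(60\Psi)$, so $\|A-A_k\|^2\le(1-1/(60\Psi))^k\|A\|^2$. Conversely, in every format there is a tensor $R\neq0$ all of whose gains are at most $64q\|R\|^2/\Psi$.*

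PROOF. The chosen slice has squared norm at least $\|R\|^2/(m_1\cdots m_{q-2})$, so the first claim follows from (6).

For the converse, we combine stretching with the usual net bound for a random tensor. Put $M=m_{q-1}$, and let $G$ be an $m_1\times\dots\times m_{q-1}\times M$ tensor of independent uniform signs. Fix a $\frac12$-net of the unit sphere in $\mathbb R^M$ with at most $5^M$ points.

Consider the products of normalized $\mathcal S$-vectors in the first $q-1$ modes with a net point in the last mode. There are at most $5^{qM}$ of them. By Hoeffding's inequality, each has inner product with $G$ exceeding $2\sqrt{qM}$ with probability at most $e^{-2qM}$. Since $5<e^2$, we can fix a $G$ for which none does. Passing from the net to the sphere costs a factor of two, so
$$|G\cdot(x^{(1)}\otimes\dots\otimes x^{(q-1)}\otimes z)|\le4\sqrt{qM}\,\|z\|_2\prod_{j<q}\|x^{(j)}\|_2$$
for all $\mathcal S$-vectors $x^{(j)}$ and all $z\in\mathbb R^M$.

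Obtain $R$ by stretching the last mode of $G$ with $Q=\lfloor m_q/M\rfloor$ and padding with zeros. By (7), every gain is at most $16qM$. By (3), $\|R\|^2\ge M\Psi/4$. □

## 5. IMPLEMENTATION DETAILS

For each $r$ in Figure 1, the signs cost $O(nr)$ operations and the sorting costs $O(n\log n)$. After the rows and columns of $R$ have been permuted and their signs changed, the numbers $t_i(\hat u)^TR\,t_j(\hat v)$ are the two-dimensional prefix sums of the matrix. All of them can be found in $O(mn)$ operations.

SPEC therefore costs one SVD plus $O(m^2n+mn\log n)$ operations per step. This is considerably more than THR, particularly for a sparse matrix whose residual is stored implicitly. ROW costs $O(mn+n\log n)$ operations, and rescaling costs $O(mn+k)$. We report no numerical experiments.

## 6. CONCLUSIONS

Up to absolute constants, we have determined the progress that one greedy step can guarantee for every list of singular values, and for every shape and range of weights. For tensors, the bounds differ by a factor proportional to the order. Our examples limit single steps only. They do not show that a whole run must be this slow, or that greedy approximations are the best ones of their length. We also do not know whether Theorem 2 holds without rescaling.
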